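# Sharp limits of drift estimation in the non-ergodic fractional Vasicek model with a polynomial intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $dX_t=(a(t)-\beta X_t)\,dt+\gamma\,dB^H_t$, $\beta<0$, observed continuously on $[0,T]$, with known $\gamma$ and $H\in(0,1)$. For constant $a$ and $H>1/2$, Lohvinenko and Ralchenko proved that the maximum likelihood estimators (MLEs) are asymptotically independent and that $\beta$ is estimated at the rate $e^{|\beta|T}$. We determine how far this extends when $a$ is an unknown polynomial with $p=p_T$ unrestricted coefficients. There are three thresholds, none depending on $H$. At a constant true intercept, the joint limit law persists for $p=o(\sqrt T)$, while independence fails if $p^2/T$ has a finite positive limit. If $\limsup p/(|\beta|T)<c_*\approx1.1167$, the MLE of $\beta$ is locally asymptotically minimax with an explicit exponential rate. If $\liminf p/(|\beta|T)>c_*$, then, in the worst case over $a$, no test of $\beta$ against $-\beta$ is asymptotically better than guessing, and the optimal rate for $\beta<0$ drops to $T^2/p^{3/2}$, provided this tends to infinity. Uniformly consistent estimation is possible if and only if $p=o(T^{4/3})$.

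## 1 Introduction

The subject of this paper is the model

$$dX_t=(a(t)-\beta X_t)\,dt+\gamma\,dB^H_t,\qquad X_0=x_0, \tag{1}$$

driven by a fractional Brownian motion $B^H$. For $a\equiv\alpha$ it is the fractional Vasicek model, which is used for interest rates and volatilities with memory.

Likelihood inference for $a=0$ goes back to [KL]. For $a\equiv\alpha$ and $\beta<0$, Tanaka, Xiao and Yu [TXY] found the limit laws of the MLEs when $x_0=\alpha/\beta$. Lohvinenko and Ralchenko [LR] treated every $x_0$ for $H>1/2$. They showed that $T^{1-H}(\widehat\alpha_T-\alpha)$ and $e^{|\beta|T}(\widehat\beta_T-\beta)$ have independent limits, which are the same as when the other parameter is known. Thus an unknown intercept costs nothing in the estimation of $\beta$.

Shevchenko and Woerner [SW] proved a similar independence result for least squares estimators with a periodic intercept. Other Gaussian noises are considered in [EE, CGL, MRD], and efficiency bounds in the ergodic case in [CT]. In all these works the number of coefficients is fixed. In discrete time, Phillips [P] studied unit root regressions with an increasing number of trend terms, and Wang and Yu [WY] studied the confusion of polynomial trends with explosive roots. We know of no earlier result for an explosive model with a trend of growing degree, even for $H=1/2$.

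Our aim is to find how large the model for the intercept can be before the conclusions of [LR] break down for every estimator. We let $a$ be an unknown polynomial of degree less than $p=p_T$. Put $\theta=|\beta|$ and

$$\phi(c)=\tfrac12\bigl(1+\sqrt{1+4c^2}\bigr)-c\operatorname{arsinh}2c .$$

This function decreases from $\phi(0)=1$ and has a single zero $c_*\approx1.1167$. We obtain the following picture. The rates are local minimax rates in the neighborhoods defined in Section 4, and the statements on independence concern a constant true intercept.

| Number of coefficients | Optimal rate for $\beta$ | Behavior of the MLE |
|---|---|---|
| $p=o(\sqrt T)$ | $e^{\theta T}$ | limit law of [LR], independence |
| $p^2/(\theta T)\to s\in(0,\infty)$ | $e^{\theta T-s}$ | efficient, independence fails |
| $p/(\theta T)\to c<c_*$ | $e^{(\phi(c)+o(1))\theta T}$ | efficient |
| $\liminf p/(\theta T)>c_*$, $p=o(T^{4/3})$ | $T^2/p^{3/2}$ | wrong sign |

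The lower bounds have exact constants, and one explicit estimator attains them in all four rows. Above $c_*$ the explosive model cannot be told from the ergodic one. If $p\ne o(T^{4/3})$, even $|\beta|$ cannot be estimated uniformly consistently.

The proofs use a Gegenbauer expansion that turns (1) into a three-term recurrence with independent noise. Several ingredients are classical. Gegenbauer polynomials diagonalize power kernels [PS], and Bessel functions underlie the spectral theory of $B^H$ [DZ]. Legendre expansions of Brownian motion give Bessel formulas for Lévy's area [BY]. Invariance is a standard way to remove incidental parameters [M].

Section 2 introduces the estimators. Section 3 studies the recurrence and the statistics built from it. The theorems are stated and proved in Section 4. The appendices list the facts that we quote.

## 2 Preliminaries

The parameters $H\in(0,1)$ and $\gamma>0$ are known. After dividing $X$ by $\gamma$, we take $\gamma=1$, and we write $B=B^H$. Let $\mathcal P_p$ be the space of polynomials of degree less than $p\ge1$. Let $\mathsf P_{\beta,a}$ be the law of $(X_t)_{t\le T}$ for $a\in\mathcal P_p$.

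For $\beta\neq0$ there is a unique $q\in\mathcal P_p$ with $q'+\beta q=a$, and

$$X_t=q(t)+e^{-\beta t}\Bigl(m+\int_0^te^{\beta s}\,dB_s\Bigr),\qquad m=m(\beta,a):=x_0-q(0). \tag{2}$$

For $a\equiv\alpha$ we have $m=x_0-\alpha/\beta$. Throughout,

$$\theta=-\beta,\quad z=\frac{\theta T}2,\quad \nu=1-H,\quad \mu=p-H,\quad c_H=\frac{\Gamma(2H+1)\sin\pi H}{2\pi},$$

and $\theta>0$ unless stated otherwise. With $\hat f(\lambda)=\int f(t)e^{i\lambda t}dt$, Wiener integrals satisfy [PT]

$$\mathbb E\int f\,dB\int g\,dB=c_H\int_{\mathbb R}\hat f(\lambda)\overline{\hat g(\lambda)}\,|\lambda|^{1-2H}d\lambda. \tag{3}$$

Let $C_n^\nu$ be the Gegenbauer polynomials and $w(t)=(t(T-t))^{1/2-H}$. On $[0,T]$ define, for $n\ge0$,

$$e_n(t)=\Gamma(\nu)\Bigl(\frac T4\Bigr)^{-\nu}\sqrt{c_H(n+\nu)}\;C_n^\nu\Bigl(\frac{2t}T-1\Bigr),\qquad g_n=\frac{we_n}{\int_0^Twe_n^2\,dt}.$$

Then $\int_0^Tg_ne_l\,dt=\delta_{nl}$, and $a=\sum_{n<p}a_ne_n$ with $a_n=\int_0^Tg_na\,dt$. Put

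$$Y_n=\int_0^Tg_n\,dX,\quad Z_n=\int_0^Tg_nX\,dt,\quad \xi_n=\int_0^Tg_n\,dB,\quad b_n=\frac{T}{4\sqrt{(n+\nu)(n+1+\nu)}}.$$

Contracting the support and mollifying approximates $g_n$ by functions in $C_c^\infty(0,T)$, both in $L^1$ and in the norm (3). Hence $Y_n$ is observable. Equation (1) gives

$$Y_n=a_n+\theta Z_n+\xi_n,\qquad a_n=0\ \text{ for } n\ge p. \tag{4}$$

Write $b=b_{p-1}$ and

$$N=bY_{p-1}Y_p,\qquad V=\sum_{n\ge p}Z_n^2 .$$

By Lemma 2 below, the MLE over $\mathbb R\times\mathcal P_p$ is

$$\widehat\beta_T=\frac{T/2-N}{V},\qquad \widehat a_n=Y_n+\widehat\beta_TZ_n\quad(n<p). \tag{5}$$

Let $J_\mu,I_\mu,K_\mu$ be the usual Bessel functions, $j_{\mu,l}$ the positive zeros of $J_\mu$, and $\tau_l=2j_{\mu,l}/T$. Define

$$r_T(\theta)=e^{z}\sqrt{2\pi zI_\mu(z)I_{\mu+1}(z)},$$

$$M_T(\theta)=\sum_{l\ge1}\frac2{\theta^2+\tau_l^2}=\frac{T}{2\theta}\frac{I_{\mu+1}(z)}{I_\mu(z)},\qquad \mathcal I_T(\theta)=-\theta M_T'(\theta)=\sum_{l\ge1}\frac{4\theta^2}{(\theta^2+\tau_l^2)^2}.$$

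Our second estimator is $\check\beta_T=-\check\theta_T$, where $\check\theta_T$ is the positive root of

$$M_T(\vartheta)+|N|/\vartheta=V. \tag{6}$$

The root exists and is unique a.s., because the left-hand side decreases from $\infty$ to $0$.

We call $p$ *subcritical* if $\limsup p/(\theta T)<c_*$ and *supercritical* if $\liminf p/(\theta T)>c_*$. We say that *the parameters converge* if $\beta$ and $a$ may depend on $T$, $\beta$ has a negative limit, and $m(\beta,a)$ has a finite limit. In that case $r_T,M_T,\mathcal I_T$ are evaluated at the current $\theta$. Limit laws use the limiting $\theta$ and $m$, and involve independent variables

$$\eta\sim\mathcal N(0,1),\qquad \zeta\sim\mathcal N\Bigl(\frac{m\,\theta^{H-1}}{\sqrt{4\pi c_H}},\ \frac1{4\theta^2\sin\pi H}\Bigr).$$

For $a\equiv\alpha$ these are the variables of [LR, Theorem 1]. All limits are taken as $T\to\infty$ unless indicated otherwise.

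## 3 Auxiliary results

We first rewrite the model as a recurrence.

**Lemma 1.** *(a) The variables $\xi_n$ are independent and standard normal.*

*(b) For $n\ge1$, $Z_n=b_{n-1}Y_{n-1}-b_nY_{n+1}$.*

*(c) The $\xi_n$ form a basis of the closed linear span of $(B_t)_{t\le T}$, and $\mathbb E\,\xi_nB_t=\int_0^te_n$. If $f$ is continuous and $f_n=\int_0^T g_nf$ is square summable, then $\int_0^\cdot f=\sum_nf_n\int_0^\cdot e_n$ in the Cameron–Martin space.*

*Proof.* By (A.1), for $\lambda>0$,

$$\hat g_n(\lambda)=\sqrt{(n+\nu)/c_H}\;i^ne^{i\lambda T/2}\lambda^{-\nu}J_{n+\nu}(\lambda T/2). \tag{7}$$

Thus (3) and (A.2) yield

$$\mathbb E\xi_n\xi_l=2\sqrt{(n+\nu)(l+\nu)}\,\cos\frac{\pi(n-l)}2\int_0^\infty J_{n+\nu}(y)J_{l+\nu}(y)\frac{dy}y=\delta_{nl}.$$

For $n\ge1$ we have $\int_0^Tg_n=0$, so $t\mapsto\int_t^Tg_n$ has Fourier transform $\hat g_n/(i\lambda)$. By (7) and (A.3),

$$\int_t^Tg_n(s)\,ds=b_{n-1}g_{n-1}(t)-b_ng_{n+1}(t). \tag{8}$$

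Fubini's theorem gives (b).

For (c), let $G$ lie in the span and let $f$ be continuous, with $\mathbb EG\xi_n=\int g_nf$ for all $n$. By (8), the continuous function $\mathbb EGB_t-\int_0^tf$ is orthogonal to all $g_n$ with $n\ge1$. It is therefore constant, and it vanishes at $0$. Taking $f=0$ proves completeness. Taking $(G,f)=(\xi_n,e_n)$, and then $G=\sum f_n\xi_n$, proves the other claims. ∎

**Lemma 2.** *The MLE is given by (5).*

*Proof.* By Girsanov's theorem for fractional Brownian motion [KLR, TV], the laws $\mathsf P_{\beta,a}$ are equivalent, and

$$\log\frac{d\mathsf P_{\beta,a}}{d\mathsf P_{0,0}}=\delta(f)-\tfrac12\|f\|^2,\qquad f=a-\beta X.$$

Here $\|f\|$ is the Cameron–Martin norm of $\int_0^\cdot f$. The term $\delta(f)$ is an Itô integral with respect to the fundamental martingale, and under $\mathsf P_{0,0}$ it equals the divergence of $\int_0^\cdot f$.

Under $\mathsf P_{0,0}$ we have $Y_n=\xi_n$, each $Z_n$ is affine in these variables, and $\sum\mathbb EZ_n^2<\infty$. By Lemma 1(c), $\delta(X)=\sum_n(Z_nY_n-\mathbb EZ_nY_n)$. For $n\ge1$ the expectation vanishes by Lemma 1(b). For $n=0$ it equals $\int_0^Tt\,g_0e_0\,dt=T/2$, by the symmetry of $w$. Moreover,

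$$\sum_{n=p}^LZ_nY_n=N-b_LY_LY_{L+1}\xrightarrow{\mathsf P}N,\qquad L\to\infty. \tag{9}$$

The log-likelihood is therefore

$$\sum_{n<p}\Bigl[(a_n-\beta Z_n)Y_n-\tfrac12(a_n-\beta Z_n)^2\Bigr]+\beta\Bigl(\frac T2-N\Bigr)-\frac{\beta^2}2V,$$

and its maximizer is (5). ∎

From now on $Y,Z,\xi$ denote the sequences indexed by $n\ge p$, and $\mathbf Y=(Y_n)_{n\ge p-1}$. Both estimators of $\beta$ are functions of $\mathbf Y$. Since $\int g_nq'=0$ for $n\ge p-1$, formula (2) shows that *the law of $\mathbf Y$ depends only on $(\beta,m)$*.

On $\ell^2(\{p,p+1,\dots\})$ let $\mathbf e$ be the first unit vector, and let $(Ay)_n=b_{n-1}y_{n-1}-b_ny_{n+1}$, with the convention $y_{p-1}=0$. The operator $A$ is skew-symmetric and Hilbert–Schmidt. Its eigenvalues are $\pm i/\tau_l$ (Appendix A). By (4) and Lemma 1,

$$Y=\xi+\theta Z,\qquad Z=AY+bY_{p-1}\mathbf e\in\ell^2 . \tag{10}$$

Put $R=(1-\theta A)^{-1}$ and $\varrho=\|R\mathbf e\|=\|R^*\mathbf e\|\le1$, and define

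$$\Lambda=b\varrho Y_{p-1},\quad u=\frac{R\mathbf e}\varrho,\quad \eta_T=\langle u,\xi\rangle,\quad \eta_T'=\frac{\langle R^*\mathbf e,\xi\rangle}\varrho,\quad V^\circ=\|RA\xi\|^2 .$$

Each of $\eta_T,\eta'_T$ is standard normal.

**Lemma 3.** *Let (10) hold with a real $\theta\ne0$, independent standard normal $\xi_n$, and any random variable $Y_{p-1}$.*

*(a) We have $Z=RA\xi+\Lambda u$, $\ Y_p=\varrho\eta_T'+\theta\varrho\Lambda$, and*

$$N=\theta\Lambda^2+\Lambda\eta_T',\qquad N-\theta V=\Lambda\eta_T-\theta V^\circ. \tag{11}$$

*(b) For $\theta>0$, $V^\circ$ has mean $M_T$ and variance $\mathcal I_T/\theta^2$. It is asymptotically normal if $\mathcal I_T\to\infty$.*

*(c) If $Y_{p-1}$ has conditional density $f(\cdot\mid\xi)$, then $\mathbf Y$ has density*

$$D_T(\theta)\,e^{\theta N-\theta^2V/2}f(Y_{p-1}\mid Y-\theta Z),\qquad D_T(\theta)=\prod_l(1+\theta^2/\tau_l^2), \tag{12}$$

*with respect to the product of Lebesgue measure and $\mathcal N(0,1)^{\otimes\mathbb N}$.*

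*Proof.* By (10), $(1-\theta A)Z=A\xi+bY_{p-1}\mathbf e$, which gives the formula for $Z$. The identities $\theta RA=R-1$ and $R+R^*=2R^*R$ imply

$$\langle R\mathbf e,\mathbf e\rangle=\varrho^2,\qquad 2\theta\langle RA\xi,u\rangle=\eta_T'-\eta_T.$$

The first relation gives $Y_p$ and $N$. The second gives $\theta V=\theta V^\circ+\Lambda(\eta_T'-\eta_T)+\theta\Lambda^2$. This proves (a).

By the spectral theorem, $V^\circ$ is a sum of independent chi-square variables with two degrees of freedom and weights $(\theta^2+\tau_l^2)^{-1}\le\theta^{-2}$. Lyapunov's theorem yields (b).

For (c), fix $Y_{p-1}$ and apply (B.1) to $Y\mapsto Y-\theta(AY+bY_{p-1}\mathbf e)$. The diagonal of $A$ is zero, so the divergence of $Z$ is the sum (9). Finally, $\det_2(1-\theta A)=D_T(\theta)$. ∎

**Lemma 4.** *Uniformly for $\theta$ in compact subsets of $(0,\infty)$,*

$$\log r_T=\theta T\phi\Bigl(\frac p{\theta T}\Bigr)+O(1)\ \text{ if }p=O(T),\qquad r_T\sim e^{\theta T-p^2/(\theta T)}\ \text{ if }p=O(\sqrt T),$$

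$$\mathcal I_T\le2M_T\le T/\theta,\qquad \mathcal I_T\asymp T^4/(T+p)^3 .$$

*Proof.* The first line follows from (A.4). The inequalities follow from the definitions and $I_{\mu+1}<I_\mu$. By (A.6) and $j_{\mu,l}>\mu$,

$$\Bigl(1+\frac{z^2}{\mu^2}\Bigr)^{-2}\le\frac{64(\mu+1)^2(\mu+2)}{\theta^2T^4}\,\mathcal I_T\le1. \tag{13}$$

This gives the order of $\mathcal I_T$ for $p\ge T$. For $p<T$, use $\mathcal I_T\le T/\theta$ and the fact that $\mathcal I_T$ decreases in $\mu$. ∎

**Lemma 5.** *Let $\theta$ stay in a compact subset of $(0,\infty)$, let $a\in\mathcal P_p$ depend arbitrarily on $T$, and let $p=o(T^{4/3})$. Then*

$$\check\beta_T-\beta=-(1+o_{\mathsf P}(1))\,\frac{\Lambda\eta_T+\theta(M_T-V^\circ)+O_{\mathsf P}(1)}{\mathcal I_T+|N|/\theta}=O_{\mathsf P}(\mathcal I_T^{-1/2}). \tag{14}$$

*Proof.* Put $\Psi(\vartheta)=M_T(\vartheta)+|N|/\vartheta-V$ and $\mathcal J=-\theta\Psi'(\theta)=\mathcal I_T+|N|/\theta$. By (11),

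$$\theta\Psi(\theta)=\Lambda\eta_T+\theta(M_T-V^\circ)+|N|-N,$$

$$0\le|N|-N\le\frac{\eta_T'^2}{2\theta},\qquad \Lambda^2\le\frac{2|N|}\theta+\frac{\eta_T'^2}{\theta^2}.$$

Since $\mathcal J\ge\mathcal I_T\to\infty$, Lemma 3(b) gives $\theta\Psi(\theta)/\mathcal J=O_{\mathsf P}(\mathcal I_T^{-1/2})$.

Termwise comparison shows that $\Psi'(\vartheta)/\Psi'(\theta)$ lies between $(\vartheta/\theta)^3$ and $(\vartheta/\theta)^{-3}$. Hence the root of $\Psi$ satisfies $\check\theta_T-\theta=(1+o_{\mathsf P}(1))\theta\Psi(\theta)/\mathcal J$. ∎

The subcritical case is governed by the coefficients of $e^{\theta t}$. By (A.1), they are

$$E_n=\int_0^Tg_n(t)e^{\theta t}dt=\sqrt{(n+\nu)/c_H}\;\theta^{-\nu}e^zI_{n+\nu}(z).$$

By (A.3), $E_n=\theta(b_{n-1}E_{n-1}-b_nE_{n+1})$ for $n\ge1$. Multiplying by $E_n$ and summing gives

$$\rho^2:=\sum_{n\ge p}E_n^2=\theta bE_{p-1}E_p=\frac{\theta^{2H-2}}{4\pi c_H}\,r_T^2. \tag{15}$$

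The recurrence also says that $(E_n)_{n\ge p}=\theta bE_{p-1}R\mathbf e$. Consequently,

$$u_n=E_n/\rho,\qquad \Lambda=\rho\,\frac{Y_{p-1}}{\theta E_{p-1}}. \tag{16}$$

**Lemma 6.** *Let $\theta$ have a positive limit, and let $p$ be arbitrary. Then $\mathbb E\,\eta_TG\to0$ for each fixed $G$ in the closed linear span of $(B_t)_{t\ge0}$.*

*Proof.* By density, we may take $G=\int\psi\,dB$ with $\psi\in C_c^\infty(0,\infty)$. For large $T$, Lemma 1 gives $\psi_n:=\int\psi e_n\,dt=\mathbb EG\xi_n$ and $\sum\psi_n^2=\mathbb EG^2$. We must show that $\sum u_n\psi_n\to0$. By passing to subsequences, it is enough to consider two cases.

*Case $p^2/T\to\infty$.* The Gegenbauer equation reads

$$t(T-t)e_n''+(\nu+\tfrac12)(T-2t)e_n'=-n(n+2\nu)e_n .$$

Integration by parts gives $n(n+2\nu)\psi_n=\int(T\psi^{(1)}+\psi^{(2)})e_n\,dt$, with two test functions that do not depend on $T$. Hence $\sum_{n\ge p}\psi_n^2=O(T^2/p^4)\to0$.

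*Case $p=O(\sqrt T)$.* Set $u_n=0$ for $n<p$. By (15) and Lemma 4, $\limsup_T\sum_{n>L\sqrt T}u_n^2\to0$ as $L\to\infty$. By (A.5), $u_{n+1}\ge(1-o(1))u_n$ uniformly for $p\le n\le L\sqrt T$. Thus $\sum u_nu_{n+1}\to1$. It follows that

$$\sum_n(u_{n+1}-u_n)^2\to0,\qquad \max_nu_n^2\le\sum_n|u_{n+1}^2-u_n^2|\to0 .$$

The recurrence (A.7) takes the form

$$\frac{2t}Te_n=e_n+\Bigl(\frac12+O(n^{-1})\Bigr)e_{n+1}+\Bigl(\frac12+O(n^{-1})\Bigr)e_{n-1},\qquad n\ge1,$$

with coefficients independent of $t$ and $T$. Multiply it by $u_n\psi(t)$, integrate, and sum over $n$. The left-hand side is $O(1/T)$ by the Cauchy–Schwarz inequality. The right-hand side is

$$\sum_n\Bigl(u_n+\frac{u_{n-1}+u_{n+1}}2\Bigr)\psi_n+O(\max_nu_n)=2\sum_nu_n\psi_n+o(1).$$

The claim follows. ∎

**Lemma 7.** *Let the parameters converge and let $p$ be subcritical. Put $\chi=m+\int_0^\infty e^{-\theta s}dB_s$. Then*

$$\frac{Y_{p-1}}{\theta E_{p-1}}-\chi\to0\ \text{ in }L^2,\qquad \Bigl(\eta_T,\frac\Lambda{r_T}\Bigr)\xrightarrow d(\eta,\zeta),\qquad \Bigl(\frac{N-\theta V}{r_T},\frac V{r_T^2}\Bigr)\xrightarrow d(\eta\zeta,\zeta^2).$$

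*Proof.* By (2),

$$X_t=q(t)+\chi e^{\theta t}+U_t,\qquad U_t=-\int_t^\infty e^{\theta(t-s)}dB_s. \tag{17}$$

The variable $\int g_nU\,dt$ is a Wiener integral whose integrand has Fourier transform $-\hat g_n/(\theta-i\lambda)$. By (3), its $L^2$ norm is at most $1/\theta$. Since $dU=\theta U\,dt+dB$, we obtain $\|Y_{p-1}-\theta E_{p-1}\chi\|_{L^2}\le2$.

By Lemma 4, $r_T$ grows exponentially, and so does $E_{p-1}\ge\mathrm{const}\cdot r_T/\sqrt T$. This proves the first claim.

By (3), $\operatorname{Var}\chi=\pi c_H\theta^{-2H}/\sin\pi H$. The pair $(\eta_T,\chi)$ is Gaussian, $\chi$ converges in $L^2$, and their covariance tends to zero by Lemma 6. The second claim now follows from (15) and (16). The third follows from (11), because $V^\circ=O_{\mathsf P}(T)$. ∎

The supercritical case is governed by the other Bessel solution. Put $\kappa_n=\sqrt{n+\nu}\,K_{n+\nu}(z)$ and

$$k_1=\sqrt{\theta b\kappa_p/\kappa_{p-1}},\qquad k_2=\theta b/k_1,\qquad \omega=k_1Y_{p-1}+k_2Y_p .$$

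By Lemma 3(a), under (10),

$$\omega=(k_1+k_2\theta b\varrho^2)Y_{p-1}+k_2\varrho\eta_T'. \tag{18}$$

Thus $(\omega,\xi)$ determines $\mathbf Y$. Let $\mathsf Q_\theta$ be the law of $\mathbf Y$ obtained when $\omega$ is standard normal and independent of $\xi$.

**Lemma 8.** *Let $\theta$ have a positive limit, let $m$ be bounded, and let $p$ be supercritical.*

*(a) The density of $\mathsf Q_\theta$ is a constant multiple of*

$$\exp\bigl\{-\tfrac12\bigl(k_1^2Y_{p-1}^2+k_2^2Y_p^2+\theta^2V\bigr)\bigr\}. \tag{19}$$

*The $k_i$ are bounded, and $k_i(\theta')-k_i(\theta)\to0$ if $\theta'-\theta\to0$.*

*(b) Under $\mathsf Q_\theta$, the variables $Y_{p-1}$, $Y_p$, $\Lambda$, $N$ and $V-V^\circ$ are $O_{\mathsf P}(1)$.*

*(c) Both for $\beta=-\theta$ and for $\beta=+\theta$, the total variation distance between the law of $\mathbf Y$ and $\mathsf Q_\theta$ tends to zero.*

*Proof.* By (18), the conditional density in (12) is proportional to $e^{-\omega^2/2}$. The cross term in $\omega^2/2$ is $k_1k_2Y_{p-1}Y_p=\theta N$, and it cancels the term $\theta N$ in (12). This gives (19). Further, $b=O(1)$, and (A.5) gives

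$$k_1^2=\frac{zK_{\mu+1}(z)}{2\mu K_\mu(z)}=\frac{1+\sqrt{1+z^2/\mu^2}}2+o(1).$$

This proves (a). Statement (b) follows from (18) and Lemma 3(a).

For (c), the law of $\mathbf Y$ depends only on $(\beta,m)$, so we may assume that $q$ and $a$ are constant. First let $\beta=-\theta$. Then $Y_n-\theta Z_n=\xi_n$ for all $n\ge1$. By (A.3), $\kappa_n=\theta(b_n\kappa_{n+1}-b_{n-1}\kappa_{n-1})$. Put

$$W_n=\theta b_n(\kappa_{n+1}Y_n+\kappa_nY_{n+1}),\qquad \sigma_n^2=\theta b_n\kappa_n\kappa_{n+1}.$$

These relations and Lemma 1(b) give $W_n-W_{n-1}=\kappa_n\xi_n$ and $\sigma_n^2-\sigma_{n-1}^2=\kappa_n^2$. Therefore

$$\omega=\frac{W_{p-1}}{\sigma_{p-1}}=\frac{W_0}{\sigma_{p-1}}+\frac1{\sigma_{p-1}}\sum_{n=1}^{p-1}\kappa_n\xi_n. \tag{20}$$

The last term is independent of $\xi$ and has variance $1-\sigma_0^2/\sigma_{p-1}^2$.

Integration by parts in (2) gives $\|X_t-q\|_{L^2}\le CT^He^{2z}$ for $t\le T$. By scaling, $\int|g_n|\le CT^\nu$ for $n=0,1$. Since $Y_n=\xi_n-\beta\int g_n(X-q)\,dt$, we get $\|Y_0\|_{L^2}+\|Y_1\|_{L^2}\le CTe^{2z}$. Also $\kappa_0,\kappa_1\le Ce^{-z}$. Hence

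$$\sigma_0+\|W_0\|_{L^2}\le CT^2e^z .$$

Choose $c>c_*$ such that $\mu\ge2cz$ for large $T$. Since $K_\mu$ increases in $\mu$, (A.4) yields

$$\sigma_{p-1}\ge\sqrt{z/2}\,K_{2cz}(z)\ge C^{-1}e^{z-2z\phi(c)},\qquad \phi(c)<0.$$

So the first term in (20) tends to zero in $L^2$, and the variance of the second tends to one. The pair $(\omega,\xi)$ is Gaussian. The conditional law of $\omega$ given $\xi$ is thus normal, with mean tending to zero in $L^2$ and variance tending to one. This proves convergence in total variation.

If $\beta=+\theta$, then $(-1)^nY_n$ satisfies the same recurrence with noise $(-1)^n\xi_n$, and the same bounds hold. The law of $((-1)^nY_n)_{n\ge p-1}$ is therefore close to $\mathsf Q_\theta$. Finally, (19) and the reference measure are invariant under this change of signs. ∎

The last lemma shows that lower bounds may be proved for procedures based on $\mathbf Y$ alone.

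**Lemma 9.** *Fix $T$, finitely many $\beta_i\neq0$, laws $\pi_i$ for $m$, and a bounded loss depending on $\beta$ and the decision. For every procedure based on $X$ and every $\varepsilon>0$, there are priors on $a$ and a randomized procedure based on $\mathbf Y$ with the following property. Under the $i$th prior, $m(\beta_i,a)$ has law $\pi_i$, and the average risks of the two procedures at $\beta_i$ differ by at most $\varepsilon$.*

*Proof.* By Lemma 1(c) and the equivalence of the laws, $(Y_n)_{n\ge0}$ determines $X$. Given $\beta_i$, the polynomial $a$ is parametrized by $m$ and by the $p-1$ coordinates of $q'$ in $e_0,\dots,e_{p-2}$. Let these coordinates be independent $\mathcal N(0,L^2)$ variables, independent of $m\sim\pi_i$.

By (2), this adds an independent $\mathcal N(0,L^2\mathrm{Id})$ vector to $(Y_0,\dots,Y_{p-2})$ and leaves $\mathbf Y$ unchanged. As $L\to\infty$, the total variation distance between the resulting law and $\mathcal N(0,L^2\mathrm{Id})\otimes\mathrm{Law}(\mathbf Y)$ tends to zero, by dominated convergence. For large $L$, it remains to apply the given procedure with $Y_0,\dots,Y_{p-2}$ replaced by artificial $\mathcal N(0,L^2)$ variables. ∎

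## 4 Main results

For $\beta<0$, $m\in\mathbb R$ and $0<\delta<|\beta|$, put

$$\mathcal U_\delta=\{(\beta',a)\in\mathbb R\times\mathcal P_p:\ |\beta'-\beta|\le\delta,\ |m(\beta',a)-m|\le\delta\}.$$

Infima over $\beta^*$ below are taken over all estimators based on $(X_t)_{t\le T}$.

**Theorem 1.** *Let $p$ be subcritical.*

*(a) If the parameters converge, then $r_T(\widehat\beta_T-\beta)\xrightarrow d\eta/\zeta$, and the same holds for $\check\beta_T$.*

*(b) For fixed $\beta<0$, $m$, $\delta$ and every $x>0$,*

$$\liminf_{T\to\infty}\ \inf_{\beta^*}\ \sup_{(\beta',a)\in\mathcal U_\delta}\mathsf P_{\beta',a}\bigl(r_T(|\beta'|)\,|\beta^*-\beta'|>x\bigr)\ge\mathsf P(|\eta/\zeta|>x).$$

*Both estimators attain this bound in the limit $\delta\downarrow0$.*

*Proof.* By (5), $\widehat\beta_T-\beta=(T/2-(N-\theta V))/V$. Lemma 7 and the symmetry of $\eta$ give the limit for $\widehat\beta_T$. For $\check\beta_T$, apply (14) and note that $\mathcal I_T+|N|/\theta=\Lambda^2+O_{\mathsf P}(r_T)$. Since (a) holds along all convergent parameters, it implies the last sentence of the theorem.

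To prove the lower bound, fix $\varepsilon>0$ and put $\theta_h=\theta+h/r_T(\theta)$ for $h\in\mathbb R$. Let $\mathsf P_{T,h}$ be the law of $\mathbf Y$ when $\beta'=-\theta_h$ and $m$ is replaced by $m+\varepsilon\xi_{-1}$. Here $\xi_{-1}$ is an independent standard normal variable. By the proof of Lemma 7,

$$\frac{Y_{p-1}}{\theta_hE_{p-1}(\theta_h)}=m+\varepsilon\xi_{-1}+G_{T,h},$$

where $G_{T,h}$ is a centered Gaussian variable that converges in $L^2$ to $\int_0^\infty e^{-\theta s}dB_s$.

Given $\xi$, the left-hand side has law $\mathcal N(m+\langle y_h,\xi\rangle,s_h^2)$, where $y_h=(\mathbb EG_{T,h}\xi_n)_{n\ge p}$ and $s_h\ge\varepsilon$. The $L^2$ convergence implies $\|y_h-y_0\|\to0$ and $s_h-s_0\to0$. Lemma 6 implies $\langle y_h,u\rangle\to0$.

Let $\varphi$ be the standard normal density. The last factor of (12) for $\mathsf P_{T,h}$ equals

$$\frac1{\theta_hE_{p-1}(\theta_h)s_h}\,\varphi\Bigl(\frac1{s_h}\Bigl[\frac{Y_{p-1}}{\theta_hE_{p-1}(\theta_h)}-m-\langle y_h,Y-\theta_hZ\rangle\Bigr]\Bigr). \tag{21}$$

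Under $\mathsf P_{T,0}$, Lemma 3(a) gives

$$\langle y_h,Y-\theta_hZ\rangle-\langle y_0,\xi\rangle=\langle y_h-y_0,\xi\rangle-\frac h{r_T}\langle y_h,RA\xi\rangle-\frac{h\Lambda}{r_T}\langle y_h,u\rangle\xrightarrow{\mathsf P}0 .$$

The logarithmic derivatives in $\theta$ of $E_{p-1}$, $r_T$ and $D_T$ are $O(T)$. Indeed, $I_\mu'/I_\mu=\mu/z+I_{\mu+1}/I_\mu$ and $(\log D_T)'=\theta M_T$. Since $\theta_h-\theta$ is exponentially small, the ratios of their values at $\theta_h$ and $\theta$ tend to one.

For $h=0$, the argument of $\varphi$ in (21) is standard normal. Hence the ratio of (21) to its value at $h=0$ tends to one in probability, and

$$\log\frac{d\mathsf P_{T,h}}{d\mathsf P_{T,0}}=h\,\frac{N-\theta V}{r_T}-\frac{h^2}2\frac V{r_T^2}+o_{\mathsf P}(1).$$

By Lemma 7, applied conditionally on $\xi_{-1}$, the two statistics converge jointly to $(\eta\zeta_\varepsilon,\zeta_\varepsilon^2)$. Here $\zeta_\varepsilon$ is $\zeta$ with $m+\varepsilon\xi_{-1}$ in place of $m$.

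By (B.2) and Lemma 9, for each $x'>x$ the left-hand side in (b) is at least

$$\mathsf P(|\eta/\zeta_\varepsilon|>x')-\mathsf P(\varepsilon|\xi_{-1}|>\delta).$$

Let $\varepsilon\downarrow0$ and $x'\downarrow x$. ∎

We next locate the point at which asymptotic independence is lost. For a unit vector $v\in\mathbb R^p$, put $\Xi_T(v)=\sum_{n<p}v_n(\widehat a_n-a_n)$. Every linear functional of $\widehat a-a$ is a multiple of such a sum. If $\beta$ were known and used in (5), then $\Xi_T(v)$ would be exactly standard normal.

**Theorem 2.** *Let $\beta<0$ and the true intercept $a\equiv\alpha$ be fixed, and let $p^2/(\theta T)\to s<\infty$. Let $\eta_0$ be standard normal and independent of $(\eta,\zeta)$.*

*(a) If $s=0$, then for any deterministic unit vectors $v=v_T$,*

$$\bigl(\Xi_T(v),\,e^{\theta T}(\widehat\beta_T-\beta)\bigr)\xrightarrow d(\eta_0,\ \eta/\zeta).$$

*(b) If $s>0$ and $v$ is the normalized vector $(E_n)_{n<p}$, then*

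$$\bigl(\Xi_T(v),\,e^{\theta T}(\widehat\beta_T-\beta)\bigr)\xrightarrow d\bigl(\eta_0+\sqrt{e^{2s}-1}\,\eta,\ e^s\eta/\zeta\bigr),$$

*and the components of the limit are dependent.*

*Proof.* By (15) and Lemma 4, applied for $p$ and for $1$, and since $E_0=o(e^{\theta T})$,

$$e^{\theta T}/r_T\to e^s,\qquad \rho^{-2}\sum_{n<p}E_n^2\to e^{2s}-1 .$$

By (4) and (5), $\widehat a_n-a_n=\xi_n+(\widehat\beta_T-\beta)Z_n$. By (17), $\|Z_n-\chi E_n\|_{L^2}=O(T)$ uniformly in $n$. Also $\rho(\widehat\beta_T-\beta)=-\eta_T/\chi+o_{\mathsf P}(1)$, by (11) and Lemma 7. Therefore

$$\Xi_T(v)=\sum_{n<p}v_n\xi_n-\frac{\eta_T}\rho\sum_{n<p}v_nE_n+o_{\mathsf P}(1).$$

The first sum is standard normal and independent of $\eta_T$. It remains to show that its covariance with $\chi$ tends to zero. As in Lemma 6, it suffices to prove that $\sum_{n<p}v_n\psi_n\to0$ for each test function $\psi$.

If $s=0$, then (A.7) gives $|e_n|\le CT^{-\nu}(n+1)^{2\nu-1/2}$ on $[0,T]$. Hence $\sum_{n<p}\psi_n^2=O((p^2/T)^{2\nu})\to0$. If $s>0$, then Lemma 6 gives

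$$\sum_{n<p}E_n\psi_n=\int\psi(t)e^{\theta t}dt-\rho\sum_{n\ge p}u_n\psi_n=o(\rho).$$

Both limits follow, with $\eta$ the limit of $-\eta_T$.

In (b), conditioning on $\{|\eta/\zeta|\le1\}$ strictly decreases the second moment of $\eta$, and hence that of the first component. So the components are dependent. ∎

**Remark 1.** For $p=1$, Theorem 2(a) is Theorem 1 of [LR], for all $H\in(0,1)$. By Theorem 1(b), no other estimator can avoid the factor $e^s$ in the local minimax sense.

We now pass to the other side of $c_*$.

**Theorem 3.** *Let $p$ be supercritical.*

*(a) If the parameters converge, then $\mathsf P(\widehat\beta_T>0)\to1$, although $\beta<0$. If also $p/(\theta T)\to c<\infty$, then*

$$\widehat\beta_T\xrightarrow{\mathsf P}\theta\bigl(2c+\sqrt{1+4c^2}\bigr).$$

*(b) If the parameters converge and $p=o(T^{4/3})$, then $\mathcal I_T^{1/2}(\check\beta_T-\beta)\xrightarrow d\mathcal N(0,1)$.*

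*(c) If $p=o(T^{4/3})$, then for fixed $\beta<0$, $m$, $\delta$ and every $x>0$,*

$$\liminf_{T\to\infty}\ \inf_{\beta^*}\ \sup_{(\beta',a)\in\mathcal U_\delta}\mathsf P_{\beta',a}\bigl(\mathcal I_T(|\beta'|)^{1/2}|\beta^*-\beta'|>x\bigr)\ge\mathsf P(|\eta|>x).$$

*The estimator $\check\beta_T$ attains this bound in the limit $\delta\downarrow0$.*

*Proof.* By Lemma 8(c), we may work under $\mathsf Q_\theta$. Since $N=O_{\mathsf P}(1)$, formula (5) gives the first claim in (a). For the second, $V=M_T+O_{\mathsf P}(\sqrt T)$, and (A.5) gives

$$M_T\sim\frac T{2\theta\,(2c+\sqrt{1+4c^2})}.$$

Statement (b) follows from (14), Lemma 8(b) and Lemma 3(b). It also implies the last sentence of (c).

For the lower bound, put $\theta_h=\theta+h\mathcal I_T^{-1/2}$ and $\Delta_T=\theta(M_T(\theta)-V)\mathcal I_T^{-1/2}$. Termwise comparison gives $\mathcal I_T(\vartheta)\sim\mathcal I_T(\theta)$ when $\vartheta\to\theta$. Hence

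$$\theta\bigl(M_T(\theta)-M_T(\theta_h)\bigr)\mathcal I_T^{-1/2}\to h.$$

By Lemmas 3(b) and 8(b), $\Delta_T\xrightarrow d\mathcal N(h,1)$ under $\mathsf Q_{\theta_h}$. By Lemma 8(a,b), there are constants $C_T$ such that

$$\log\frac{d\mathsf Q_{\theta_h}}{d\mathsf Q_\theta}=C_T+h\Delta_T+o_{\mathsf P}(1)$$

under both $\mathsf Q_\theta$ and $\mathsf Q_{\theta_h}$.

Choose $\varepsilon_T\to0$ so slowly that the remainder is at most $\varepsilon_T$ in modulus with probability tending to one under both measures. Integrate the likelihood ratio over the intersection of this event with $\{|\Delta_T|\le1\}$. This gives

$$\int_{-1}^1\varphi(y-h)\,dy+o(1)=e^{C_T}\Bigl(\int_{-1}^1e^{hy}\varphi(y)\,dy+o(1)\Bigr).$$

Thus $C_T\to-h^2/2$, and the family is locally asymptotically normal. Apply (B.2) with $\zeta=1$, Lemma 8(c), and Lemma 9 with $m$ fixed. ∎

The failure of the MLE to find the sign of $\beta$ is shared by every procedure. For a test $\psi\in\{0,1\}$, where $\psi=1$ declares the model explosive, put

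$$\mathcal R_T(\theta)=\inf_\psi\Bigl[\sup_{a\in\mathcal P_p}\mathsf P_{-\theta,a}(\psi=0)+\sup_{a\in\mathcal P_p}\mathsf P_{\theta,a}(\psi=1)\Bigr].$$

A constant test shows that $\mathcal R_T\le1$.

**Theorem 4.** *Fix $\theta>0$. If $p$ is subcritical, then $\mathcal R_T(\theta)\to0$, and the test $\mathbf 1\{\widehat\beta_T<0\}$ achieves this. If $p$ is supercritical, then $\mathcal R_T(\theta)\to1$, even when $m$ is fixed and known under both hypotheses.*

*Proof.* We have $\widehat\beta_T<0$ if and only if $N>T/2$. If $\beta=\theta>0$, then (11) gives $N=-\theta\Lambda^2+\Lambda\eta_T'\le\eta_T'^2/(4\theta)$. Hence $\mathsf P_{\theta,a}(N>T/2)\le e^{-\theta T}$ for all $p$ and $a$.

Let $\beta=-\theta$ and let $p$ be subcritical. Then $\Lambda/r_T$ is Gaussian. Its variance does not depend on $a$ and has a positive limit, by Lemma 7. So $\mathsf P(|\Lambda|>T)\to1$ uniformly in $a$, and (11) gives $\mathsf P(N>T/2)\to1$ uniformly in $a$.

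If $p$ is supercritical, Lemma 8(c) shows that the two laws of $\mathbf Y$ merge in total variation. Lemma 9 completes the proof. ∎

The final result needs no condition relating $p$ to $c_*$.

**Theorem 5.** *Let $\mathcal B\subset(-\infty,0)$ be a compact interval of positive length. An estimator of $\beta$ that is consistent uniformly over $\mathcal B\times\mathcal P_p$ exists if and only if $p=o(T^{4/3})$. In that case, uniformly over this set,*

$$\check\beta_T-\beta=O_{\mathsf P}\bigl((T+p)^{3/2}/T^2\bigr).$$

*The condition remains necessary if $m$ is known and $\beta$ is known to take one of two given negative values.*

*Proof.* Sufficiency and the rate follow from Lemmas 4 and 5.

Suppose that $p\ge cT^{4/3}$, with $c>0$, along a sequence $T\to\infty$. Fix distinct $\theta,\theta'>0$. Along this sequence, $p$ is supercritical for both values, and $\mathcal I_T$ is bounded between them. Hence $M_T(\theta)-M_T(\theta')=O(1)$. By Lemmas 3(b) and 8(b), $V-M_T(\theta)=O_{\mathsf P}(1)$ under both $\mathsf Q_\theta$ and $\mathsf Q_{\theta'}$.

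By (19), there are constants $C_T$ and a fixed $C$ such that the event

$$\Bigl\{\Bigl|\log\frac{d\mathsf Q_{\theta'}}{d\mathsf Q_\theta}-C_T\Bigr|\le C\Bigr\}$$

has probability at least $1/2$ under both measures. It follows that $|C_T|\le C+\log2$, and so

$$\int\min(d\mathsf Q_\theta,d\mathsf Q_{\theta'})\ge e^{-2C}/4 .$$

By Lemmas 8(c) and 9, no test between $\beta=-\theta$ and $\beta=-\theta'$ has errors tending to zero uniformly over the polynomials with a given $m$. A uniformly consistent estimator would provide such a test. ∎

**Remark 2.** By (13), $\mathcal I_T\sim\beta^2T^4/(64p^3)$ when $p/T\to\infty$. This makes the constant in Theorem 3 elementary in that range.

**Remark 3.** The lower bounds restrict $a$ only through $m(\beta,a)$, and the least favorable polynomials may be very large on $[0,T]$. We make no claim for classes with an a priori bound on $a$. On the critical line $p\sim c_*\theta T$ we obtain only Theorem 5; we do not determine the optimal rate there.

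## Appendix A. Bessel functions and Gegenbauer polynomials

The following facts can be found in [W] and [DLMF, Chapters 10 and 18]. Gegenbauer's expansion, valid also for complex $y$, is

$$e^{iyx}=\Gamma(\nu)(y/2)^{-\nu}\sum_{n\ge0}(n+\nu)i^nJ_{n+\nu}(y)C_n^\nu(x). \tag{A.1}$$

For $\mu,\mu'>0$,

$$\int_0^\infty J_\mu(y)J_{\mu'}(y)\frac{dy}y=\frac2\pi\,\frac{\sin(\pi(\mu-\mu')/2)}{\mu^2-\mu'^2}, \tag{A.2}$$

with the value $1/(2\mu)$ when $\mu=\mu'$. The recurrences, at the argument $y$, are

$$J_{\mu-1}+J_{\mu+1}=\frac{2\mu}yJ_\mu,\quad I_{\mu-1}-I_{\mu+1}=\frac{2\mu}yI_\mu,\quad K_{\mu+1}-K_{\mu-1}=\frac{2\mu}yK_\mu. \tag{A.3}$$

For $\mu\ge0$, $I_\mu(z)$ decreases and $K_\mu(z)$ increases in $\mu$. Put $S=\sqrt{\mu^2+z^2}$. The expansions in [DLMF, §§10.40, 10.41] give, as $z\to\infty$ and uniformly in $\mu\ge0$,

$$I_\mu(z)\sim\frac{e^{S-\mu\operatorname{arsinh}(\mu/z)}}{\sqrt{2\pi S}},\qquad K_\mu(z)\sim\sqrt{\frac\pi{2S}}\;e^{-S+\mu\operatorname{arsinh}(\mu/z)}. \tag{A.4}$$

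The exponent for $I_\mu$ has $\mu$-derivatives $-\operatorname{arsinh}(\mu/z)$ and $-1/S$. Hence, with the same uniformity,

$$\frac{I_\mu(z)}{I_{\mu+1}(z)}\sim\frac{K_{\mu+1}(z)}{K_\mu(z)}\sim\frac{\mu+S}z. \tag{A.5}$$

For $\mu>0$, the zeros $j_{\mu,l}$ exceed $\mu$ and increase with $\mu$. They satisfy

$$\sum_l\frac{2z}{z^2+j_{\mu,l}^2}=\frac{I_{\mu+1}(z)}{I_\mu(z)},\qquad \sum_lj_{\mu,l}^{-4}=\frac1{16(\mu+1)^2(\mu+2)}. \tag{A.6}$$

The Jacobi matrix with zero diagonal and off-diagonal entries $\frac12((\mu+n)(\mu+n+1))^{-1/2}$, $n\ge1$, has the simple eigenvalues $\pm1/j_{\mu,l}$ and no others. This is the orthogonality of the Lommel polynomials [I, §6.5]. Conjugation by $\operatorname{diag}(i^n)$ and multiplication by $T/2$ give the spectrum of $A$.

Finally,

$$2(n+\nu)xC_n^\nu=(n+1)C_{n+1}^\nu+(n+2\nu-1)C_{n-1}^\nu,\qquad \max_{[-1,1]}|C_n^\nu|=\frac{\Gamma(n+2\nu)}{n!\,\Gamma(2\nu)}. \tag{A.7}$$

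## Appendix B. Gaussian densities and the minimax theorem

Let $L$ be a Hilbert–Schmidt operator on $\ell^2$ with $1-L$ invertible, and let $y_0\in\ell^2$. If $Y-LY-y_0$ is a standard Gaussian sequence, then $Y$ has density

$$|{\det}_2(1-L)|\exp\Bigl\{\sum_n\bigl((LY+y_0)_nY_n-L_{nn}\bigr)-\tfrac12\|LY+y_0\|^2\Bigr\} \tag{B.1}$$

with respect to the standard Gaussian product measure. Here $\det_2$ is the Carleman–Fredholm determinant; see [B, Chapter 6].

We use the Hájek–Le Cam theorem in its mixed normal form [J; LY, Chapter 6]. Suppose that, under $\mathsf P_{T,0}$ and for each $h\in\mathbb R$,

$$\log\frac{d\mathsf P_{T,h}}{d\mathsf P_{T,0}}=h\Delta_T-\frac{h^2}2\Gamma_T+o_{\mathsf P}(1),\qquad(\Delta_T,\Gamma_T)\xrightarrow d(\eta\zeta,\zeta^2),$$

where $\eta$ is standard normal and independent of $\zeta$, and $\zeta\ne0$ a.s. Then, for $x>0$,

$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_{T\to\infty}\ \inf_{h^*}\ \max_{h\in F}\mathsf P_{T,h}(|h^*-h|>x)\ge\mathsf P(|\eta/\zeta|>x), \tag{B.2}$$

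where the infimum is over all randomized estimators.

## References

- [B] Bogachev, V.I.: *Gaussian Measures*. AMS (1998).
- [BY] Biane, P., Yor, M.: Variations sur une formule de Paul Lévy. Ann. Inst. H. Poincaré Probab. Statist. 23, 359–377 (1987).
- [CGL] Chen, Y., Gao, W.-J., Li, Y.: Statistical estimations for non-ergodic Vasicek model driven by two types of Gaussian processes. arXiv:2310.00885.
- [CT] Chiba, K., Takabatake, T.: Asymptotically efficient estimation of ergodic rough fractional Ornstein–Uhlenbeck process under continuous observations. arXiv:2204.03271.
- [DLMF] *NIST Digital Library of Mathematical Functions*.
- [DZ] Dzhaparidze, K., van Zanten, H.: Krein's spectral theory and the Paley–Wiener expansion for fractional Brownian motion. Ann. Probab. 33, 620–644 (2005).
- [EE] Es-Sebaiy, K., Es.Sebaiy, M.: Estimating drift parameters in a non-ergodic Gaussian Vasicek-type model. arXiv:1909.06155.
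- [I] Ismail, M.E.H.: *Classical and Quantum Orthogonal Polynomials in One Variable*. Cambridge University Press (2005).
- [J] Jeganathan, P.: Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. Sankhyā A 45, 66–87 (1983).
- [KL] Kleptsyna, M.L., Le Breton, A.: Statistical analysis of the fractional Ornstein–Uhlenbeck type process. Stat. Inference Stoch. Process. 5, 229–248 (2002).
- [KLR] Kleptsyna, M.L., Le Breton, A., Roubaud, M.-C.: Parameter estimation and optimal filtering for fractional type stochastic systems. Stat. Inference Stoch. Process. 3, 173–182 (2000).
- [LR] Lohvinenko, S., Ralchenko, K.: Maximum likelihood estimation in the non-ergodic fractional Vasicek model. Mod. Stoch. Theory Appl. 6, 377–395 (2019).
- [LY] Le Cam, L., Yang, G.L.: *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer (2000).
- [M] Moreira, M.J.: A maximum likelihood method for the incidental parameter problem. Ann. Statist. 37, 3660–3696 (2009).
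- [MRD] Mishura, Yu., Ralchenko, K., Dehtiar, O.: Asymptotic properties of parameter estimators in Vasicek model driven by tempered fractional Brownian motion. arXiv:2406.02800.
- [P] Phillips, P.C.B.: New unit root asymptotics in the presence of deterministic trends. J. Econometrics 111, 323–353 (2002).
- [PS] Pólya, G., Szegő, G.: Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. J. Reine Angew. Math. 165, 4–49 (1931).
- [PT] Pipiras, V., Taqqu, M.S.: Integration questions related to fractional Brownian motion. Probab. Theory Related Fields 118, 251–291 (2000).
- [SW] Shevchenko, R., Woerner, J.H.C.: Inference for fractional Ornstein–Uhlenbeck type processes with periodic mean in the non-ergodic case. arXiv:1903.08033.
- [TV] Tudor, C.A., Viens, F.G.: Statistical aspects of the fractional stochastic calculus. Ann. Statist. 35, 1183–1212 (2007).
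- [TXY] Tanaka, K., Xiao, W., Yu, J.: Maximum likelihood estimation for the fractional Vasicek model. Econometrics 8(3), 32 (2020).
- [W] Watson, G.N.: *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press (1944).
- [WY] Wang, X., Yu, J.: Bubble testing under polynomial trends. Econom. J. 26, 25–44 (2023).
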